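\documentclass[11pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,paralist}
\usepackage[margin=1in]{geometry}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\title{\textbf{A Short Proof of Model Reusability with\\ Reduced Kernel Mean Embeddings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\hrule
\begin{abstract}
If a selector is trained only on points decoded from compressed summaries of several datasets, why should it send real test points to suitable pre-trained models? Wu, Xu, Liu and Zhou answer this with their instance-recurrent bound, which they derive from a matrix perturbation argument, a fast rate for kernel herding, and two further convergence rates taken as known. We give a self-contained proof of about one page. It uses the variance of an average, an orthogonal projection, and one induction. The bound is $\epsilon+\eta\epsilon_c+O(1/\sqrt N+1/\sqrt M)$, where $\epsilon$ and $\epsilon_c$ are the model and selector errors, $\eta$ is a Lipschitz constant, $N$ is the number of test points and $M$ is the size of a summary. This is the inequality with which the original proof ends. The original statement omits the factor $\eta$, and a two-point example shows that it cannot be omitted when $\eta>1$.
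\end{abstract}
\hrule

\section{Introduction}
In the learnware paradigm \citep{zhou16}, trained models are shared while their training data stay private. Each model comes with a specification, from which a later user must decide where the model can be trusted. \citet{wu20} proposed the reduced kernel mean embedding (RKME) of the training inputs for this role.

Their main result, Theorem~2 of that paper,\footnote{All theorem numbers and comparisons refer to the arXiv text of January 2020. We make no claim about the later journal version.} concerns a user whose distribution is a mixture of the providers' distributions. The user estimates the mixture weights, generates a mimic sample from the specifications by kernel herding, and trains a selector on it. The theorem bounds the risk of predicting each point with the model that the selector chooses.

Passing from an accurate selector to an accurate predictor takes one line. The work lies in showing that a selector trained on the mimic sample is accurate on real data. The original argument needs herding to converge to the specification, and imports a fast rate for this purpose. Our proof rests on the observation that this convergence is unnecessary. Each herding point maximizes a function, and a maximum is at least an average. Averaging under the provider's \emph{true} distribution compares the mimic sample directly with the real data. The algorithm does not know that distribution, but the proof is free to use it.

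This paper contributes the following.
\begin{compactitem}
\item A short proof of the instance-recurrent bound, from the raw samples to the final predictor, with explicit constants. No convergence theorem and no lemma of \citet{wu20} is invoked.
\item A two-line proof of their task-recurrent bound, without its additive discrepancy term.
\item Two examples that settle how the theorem must be stated: the factor $\eta$ is necessary, and the losses of a learned selector must be bounded in norm rather than only pointwise.
\end{compactitem}

Sections~\ref{sec:background} and~\ref{sec:framework} fix the notation and recall the procedure. Section~\ref{sec:theory} contains the proofs, Section~\ref{sec:related} compares them with earlier work, and Section~\ref{sec:examples} gives the examples.

\section{Background}\label{sec:background}
\subsection{Kernel Mean Embeddings}
Let $k$ be a continuous, bounded, positive-definite kernel on $\X\subseteq\mathbb R^d$, scaled so that $k(x,x)\le1$. Write $\H$ for its reproducing kernel Hilbert space, $\|\cdot\|$ for the norm of $\H$, and $\phi(x)=k(x,\cdot)$. The kernel mean embedding (KME) of a distribution $P$ is $\mu_P=\E_{P}\,\phi(x)$ \citep{smola07}. It satisfies $\|\mu_P\|\le1$ and $\langle h,\mu_P\rangle=\E_P\,h$ for $h\in\H$. The empirical KME of a sample is the average of $\phi$ over the sample.

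If $\xi_1,\dots,\xi_n$ are i.i.d.\ vectors of norm at most $1$ in a separable Hilbert space, then Jensen's inequality and the vanishing of cross terms give
\begin{equation}\label{eq:variance}
\E\Big\|\frac1n\sum_{s=1}^n\xi_s-\E\xi_1\Big\|
\le\Big(\frac{\E\|\xi_1\|^2-\|\E\xi_1\|^2}{n}\Big)^{1/2}\le\frac1{\sqrt n}.
\end{equation}

\subsection{Reduced Set Construction}
Let $\wh\mu$ be the empirical KME of a sample of at least $M$ points. An RKME of size $M$ is an element $\Phi=\sum_{m=1}^M\beta_m\phi(z_m)$, with $\beta_m\in\mathbb R$ and $z_m\in\X$ chosen to minimize $\|\Phi-\wh\mu\|$ \citep{scholkopf99,wu20}. One candidate is the empirical KME $\widetilde\mu$ of the first $M$ sample points, so
\begin{equation}\label{eq:reduced}
\|\Phi-\wh\mu\|\le\|\widetilde\mu-\wh\mu\|.
\end{equation}
This is the only property of $\Phi$ that we use. It also holds for any descent method started at $\widetilde\mu$.

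\subsection{Kernel Herding}
Given $\Phi\in\H$, kernel herding \citep{chen10} generates points $u_1,u_2,\dots$ by
\begin{equation}\label{eq:herding}
u_n\in\mathop{\arg\max}_{x\in\X}\Big\{\Phi(x)-\frac1n\sum_{s<n}k(u_s,x)\Big\}.
\end{equation}
As in \citet{wu20}, the maxima are taken to be attained.

\section{Framework}\label{sec:framework}
This section recalls the setting and the procedure of \citet{wu20}.

\subsection{Problem Formulation}
There are $c$ providers with distributions $P_1,\dots,P_c$ and models $\wh f_1,\dots,\wh f_c$. All tasks share a labeling rule $f$ and a nonnegative loss $L$. Put $L_i(x)=L(\wh f_i(x),f(x))$. Throughout, each model is accurate on its own task:
\begin{equation}\label{eq:small}
\E_{P_i}L_i\le\epsilon\qquad\text{for all }i\in[c].
\end{equation}
The user has unlabeled i.i.d.\ points $x_1,\dots,x_N$ from $P_t$, and wants a predictor $\wh f_t$ with small risk $\mathcal L(P_t,f,\wh f_t)=\E_{P_t}L(\wh f_t(x),f(x))$. Two situations are considered.

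\smallskip\noindent\textbf{Task-recurrent assumption}: $P_t=P_j$ for some unknown $j$.

\smallskip\noindent\textbf{Instance-recurrent assumption}: $P_t=\sum_iw_iP_i$ for some unknown probability vector $w$.

\subsection{Upload Phase}
Provider $i$ holds at least $M$ i.i.d.\ points from $P_i$, with empirical KME $\wh\mu_i$. She publishes $\wh f_i$ and an RKME $\Phi_i$ of size $M$. We write $\mu_i=\mu_{P_i}$ and $\delta_i=\|\Phi_i-\mu_i\|$.

\subsection{Deployment Phase}
Let $\wh\mu_t$ be the empirical KME of the user's points, and let $e=\|\wh\mu_t-\mu_{P_t}\|$. In the task-recurrent case the user applies the model $\wh f_{i^*}$, where $i^*$ minimizes $\|\wh\mu_t-\Phi_i\|$. In the instance-recurrent case she takes three steps.

\smallskip\noindent\textbf{Weights.} She computes $\wh w=H^{-1}C$, where $H_{ij}=\langle\Phi_i,\Phi_j\rangle$ and $C_i=\langle\Phi_i,\wh\mu_t\rangle$. Sampling requires a probability vector, which $\wh w$ need not be. We therefore let $q=\wh w^+/\|\wh w^+\|_1$, where $\wh w^+$ is the positive part. Thus $q=\wh w$ whenever $\wh w$ is a probability vector. If $H$ is singular or $\wh w^+=0$, let $q$ be uniform.

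\smallskip\noindent\textbf{Mimic sample.} She draws $T$ indices independently from $q$. Each time $i$ is drawn, she adds the next point of the herding sequence of $\Phi_i$ to a sample $S$, with label $i$. Let $p_i$ be the fraction of $S$ with label $i$. The size $T$ is hers to choose, and $T\ge\min(M,N)$ will suffice.

\smallskip\noindent\textbf{Selector.} She trains a selector $g:\X\to[c]$ from a class $\G$ on $S$, with a loss $L_c\ge0$, and predicts by $\wh f_t(x)=\wh f_{g(x)}(x)$. With $\ell_{g,i}(x)=L_c(g(x),i)$, the population and training errors of $g$ are
\[
R(g)=\sum_iw_i\,\E_{P_i}\ell_{g,i},\qquad
\wh R(g)=\frac1T\sum_{(u,i)\in S}\ell_{g,i}(u).
\]

\section{Theory}\label{sec:theory}
All the probability in the proofs is contained in the following proposition. The arguments after it are deterministic. We bound remainders in expectation, so by Markov's inequality the same rates hold in probability, which is the meaning of $O(\cdot)$ below.

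\begin{Proposition}[Sampling errors]\label{prop:sampling}
We have $\E\,e\le1/\sqrt N$, \ $\E\,\delta_i\le3/\sqrt M$, and $\E\|p-q\|_1\le\sqrt{c/T}$.
\end{Proposition}
\begin{proof}
The first bound is \eqref{eq:variance}. For the second, \eqref{eq:reduced} and the triangle inequality give $\delta_i\le\|\widetilde\mu_i-\mu_i\|+2\|\wh\mu_i-\mu_i\|$, and \eqref{eq:variance} applies to both terms. For the third, conditionally on $q$, the vector $p$ is an average of $T$ i.i.d.\ standard basis vectors with mean $q$. Apply \eqref{eq:variance} in $\mathbb R^c$ and use $\|\cdot\|_1\le\sqrt c\,\|\cdot\|_2$.
\end{proof}

\subsection{Task-recurrent}
\begin{Theorem}[Task-recurrent bound]\label{thm:task}
Suppose that $P_t=P_j$ and that every $L_i$ lies in $\H$. With $B_0=\max_i\|L_i\|$,
\[
\frac1N\sum_{n=1}^NL_{i^*}(x_n)\le\epsilon+B_0(e+\delta_j+\delta_{i^*})
=\epsilon+O\Big(\frac1{\sqrt N}+\frac1{\sqrt M}\Big).
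\]
\end{Theorem}
\begin{proof}
The left side is $\langle L_{i^*},\wh\mu_t\rangle\le\epsilon+B_0\|\wh\mu_t-\mu_{i^*}\|$. By the choice of $i^*$, we have $\|\wh\mu_t-\mu_{i^*}\|\le\|\wh\mu_t-\Phi_j\|+\delta_{i^*}\le e+\delta_j+\delta_{i^*}$. The rate follows from Proposition~\ref{prop:sampling} and $\delta_{i^*}\le\sum_i\delta_i$.
\end{proof}
This implies Theorem~1 of \citet{wu20}, with its finite-sample loss read as an average. Their bound has a further nonnegative term for the smallest empirical discrepancy, which is not needed.

\subsection{Instance-recurrent}
The proof has one lemma. It allows an arbitrary $\Phi$, which need not be the embedding of any distribution.

\begin{Lemma}[Herding from an inexact embedding]\label{lem:herding}
Let $\Phi\in\H$, let $P$ be a distribution on $\X$, and let $\delta=\|\Phi-\mu_P\|$. For every $n\ge1$, the points \eqref{eq:herding} satisfy
\[
\Big\|\frac1n\sum_{s=1}^n\phi(u_s)-\mu_P\Big\|\le2\delta+\frac1{\sqrt n}.
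\]
\end{Lemma}
\begin{proof}
We adapt an induction of \citet[Theorem~2.4]{barron08}. Put $r_n=n\Phi-\sum_{s\le n}\phi(u_s)$. It suffices to show $\|r_n\|\le n\delta+\sqrt n$, which holds for $n=0$. Assume it for $n-1$, and let $v=r_{n-1}+\Phi$, so that $\|v-\mu_P\|\le n\delta+\sqrt{n-1}$. By \eqref{eq:herding}, $u_n$ maximizes $v$, hence $v(u_n)\ge\E_P\,v=\langle v,\mu_P\rangle$. Since $r_n=v-\phi(u_n)$,
\[
\|r_n\|^2\le\|v\|^2-2v(u_n)+1\le\|v-\mu_P\|^2+1
\le\big(n\delta+\sqrt{n-1}\big)^2+1\le\big(n\delta+\sqrt n\big)^2.\qedhere
\]
\end{proof}

\begin{Theorem}[Instance-recurrent bound]\label{thm:instance}
Suppose that $P_t=\sum_iw_iP_i$ and that
\begin{equation}\label{eq:lipschitz}
L_j(x)-L_i(x)\le\eta\,L_c(j,i)\qquad\text{for all }x\in\X\text{ and }i,j\in[c].
\end{equation}
\begin{enumerate}
\item[(a)] Every selector $g$ satisfies $\mathcal L(P_t,f,\wh f_t)\le\epsilon+\eta R(g)$.
\item[(b)] Suppose also that $\ell_{g,i}\in\H$ and $\|\ell_{g,i}\|\le B$ for all $g\in\G$ and $i\in[c]$, and fix $\lambda>0$. There is a random variable $\Delta\ge0$ with
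\[
\E\Delta\le2\sqrt{\frac c\lambda}\Big(\frac1{\sqrt N}+\frac3{\sqrt M}\Big)+\frac6{\sqrt M}+2\sqrt{\frac cT}
\]
such that the following holds whenever the eigenvalues of $H$ are at least $\lambda$. If $g$ minimizes $\wh R$ over $\G$ and some $g^*\in\G$ has $R(g^*)\le\epsilon_c$, or if $g\in\G$ has $\wh R(g)\le\epsilon_c$, then
\[
\mathcal L(P_t,f,\wh f_t)\le\epsilon+\eta\epsilon_c+2\eta B\Delta.
\]
For $T\ge\min(M,N)$, the right side is $\epsilon+\eta\epsilon_c+O(1/\sqrt N+1/\sqrt M)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) By \eqref{eq:lipschitz}, $L_{g(x)}(x)\le L_i(x)+\eta\,\ell_{g,i}(x)$. Integrate against $w_iP_i$, sum over $i$, and use \eqref{eq:small}.

(b) Let $\bar\delta=\sum_iw_i\delta_i$ and
\[
\Delta=2\sqrt{c/\lambda}\,(e+\bar\delta)+\|p-q\|_1+2\bar\delta+\sqrt{c/T}.
\]
Proposition~\ref{prop:sampling} gives the bound on $\E\Delta$.

\emph{The labels.} The equation $H\wh w=C$ says that $\sum_i\wh w_i\Phi_i$ is the orthogonal projection of $\wh\mu_t$ onto the span of the $\Phi_i$. This projection fixes $\sum_iw_i\Phi_i$ and does not increase distances. As $\mu_{P_t}=\sum_iw_i\mu_i$,
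\[
\sqrt\lambda\,\|\wh w-w\|_2\le\Big\|\sum_i(\wh w_i-w_i)\Phi_i\Big\|
\le\Big\|\wh\mu_t-\sum_iw_i\Phi_i\Big\|\le e+\bar\delta.
\]
Since $w$ is a probability vector, $\|q-\wh w^+\|_1=\big|1-\|\wh w^+\|_1\big|\le\|\wh w^+-w\|_1\le\|\wh w-w\|_1$. Hence
\begin{equation}\label{eq:weights}
\|q-w\|_1\le2\|\wh w-w\|_1\le2\sqrt{c/\lambda}\,(e+\bar\delta).
\end{equation}

\emph{The points.} Let $m_i$ be the empirical KME of the $p_iT$ mimic points with label $i$, or $0$ if there are none. Both $\mu_i$ and $m_i$ have norm at most $1$, so
\begin{equation}\label{eq:points}
\|w_i\mu_i-p_im_i\|\le|w_i-p_i|+\min(w_i,p_i)\,\|\mu_i-m_i\|
\le|w_i-p_i|+2w_i\delta_i+\sqrt{p_i/T}.
\end{equation}
The last step is Lemma~\ref{lem:herding} with $P=P_i$ and $n=p_iT$, and is trivial if $p_i=0$. Sum \eqref{eq:points} over $i$, using \eqref{eq:weights} and $\sum_i\sqrt{p_i}\le\sqrt c$. By Cauchy--Schwarz, for all $g\in\G$ at once,
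\begin{equation}\label{eq:uniform}
|R(g)-\wh R(g)|=\Big|\sum_i\langle\ell_{g,i},\,w_i\mu_i-p_im_i\rangle\Big|\le B\Delta.
\end{equation}

If $g$ minimizes $\wh R$, then $\wh R(g)\le\wh R(g^*)\le\epsilon_c+B\Delta$. So in either case \eqref{eq:uniform} gives $R(g)\le\epsilon_c+2B\Delta$, and part (a) finishes the proof.
\end{proof}

\noindent\textbf{Relation to the original statement.}
Our $\epsilon_c$ is the $\varepsilon$ of \citet{wu20}, and \eqref{eq:lipschitz} is their Lipschitz condition in the pointwise form that their proof uses. Their Theorem~2 literally assumes $R(g)\le\epsilon_c$. Under that hypothesis, part (a) gives the bound with no remainder and no further assumption.

Their proof aims at more, namely the selector learned from $S$, and this is part (b). The eigenvalue bound is the hypothesis of their Lemma~1, and the existence of $g^*$ is that of their Lemma~2. Their assumption that the selector loss lies in $\H$ and is bounded is read as a bound on its norm. Section~\ref{sec:norm} shows that a pointwise bound would not do. Their assumption that the task losses lie in $\H$ is not needed.

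Their statement has $\epsilon+\epsilon_c$ where their proof, like ours, obtains $\epsilon+\eta\epsilon_c$. For $\eta\le1$ the printed form follows from Theorem~\ref{thm:instance}. For every $\eta>1$ it has a counterexample (Section~\ref{sec:eta}).

\smallskip\noindent\textbf{Other specifications and losses.}
The alternating optimization that \citet{wu20} use to compute $\Phi_i$ may stop at a local optimum, and their proof takes $\delta_i=O(1/\sqrt M)$ as given. That premise can replace \eqref{eq:reduced} here too, because \eqref{eq:uniform} holds for arbitrary $\Phi_i\in\H$.

On a connected domain their assumption on $L_c$ is restrictive, since a continuous function with finitely many values is constant. Our proof uses only $\|\ell_{g,i}\|\le B$ and $L_{g(x)}(x)\le L_i(x)+\eta\,\ell_{g,i}(x)$. It therefore applies unchanged to any surrogate loss of a score-based selector that has these two properties.

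\section{Related Work}\label{sec:related}
The theorems and the procedure are due to \citet{wu20}. Part (a) of Theorem~\ref{thm:instance} condenses the last display of their proof. For the 0/1 loss it was also obtained by \citet{zhang21}, whose paper treats users with tasks not covered by the pool. We rely on the account in \citet{zhoutan22}, which also records an $O(1/\sqrt M)$ rate for RKMEs. We claim no novelty for part (a) or Proposition~\ref{prop:sampling}. The simplification lies in the passage from the specifications to the selector, as summarized in Table~\ref{tab:compare}. We know of no earlier self-contained proof of that passage.

\begin{table}[htb]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\smallskip
\begin{tabular}{lp{6cm}p{4.8cm}}
\toprule
Step & \citet{wu20} & This paper\\
\midrule
Specifications & Rate taken as known & Compare with the first $M$ points\\
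Weights & Auxiliary population weights, a second matrix, and a perturbation bound & One projection\\
Mimic points & Imported $O(1/T)$ herding theorem & A maximum is at least an average\\
Selector & Embedding of the joint law of $(x,i)$ & Cauchy--Schwarz in $\H$\\
\bottomrule
\end{tabular}
\end{table}

The fast herding rate of \citet{chen10} requires the target to lie in the relative interior of the convex hull of $\phi(\X)$. \citet{bach12} identified herding with a conditional gradient method. They also showed that this requirement always fails for a continuous kernel on a compact domain when $\H$ is infinite-dimensional. An RKME has unconstrained coefficients and need not lie in the hull at all, so avoiding the fast rate also closes a gap in the original argument. \citet[Theorem~1]{pronzato21} allows a target outside the hull of a finite candidate set, for a slightly different herding rule, with an excess squared error of $O(\log n/n)$.

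The induction in Lemma~\ref{lem:herding} comes from greedy approximation \citep{jones92}. \citet{barron08} use the same recursion for a relaxed greedy algorithm that optimizes the coefficient of each new element. We observe that it holds for the fixed coefficients of \eqref{eq:herding}, with the provider's true embedding as the comparison element.

Estimating mixture weights by matching embeddings is well studied under label shift. \citet{iyer14} and \citet{dussap23} bound the error of constrained estimators through eigenvalues of a Gram matrix, and the latter describe the estimator as a projection. Inequality \eqref{eq:weights} applies that idea to the unconstrained estimator.

\section{Examples}\label{sec:examples}
The two examples below justify the form of Theorem~\ref{thm:instance}. They are not used in its proof. In both, $c=2$ and $L_c$ is the 0/1 loss. In both, $\mu_1$ and $\mu_2$ are linearly independent. By Proposition~\ref{prop:sampling}, the eigenvalue condition then holds for some fixed $\lambda>0$ with probability tending to one as $M\to\infty$.

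\subsection{The Factor $\eta$}\label{sec:eta}
Let $\X=\{0,1\}$ and $k(x,x')=\mathbf 1[x=x']$, so that every function lies in $\H$. Let $\G$ contain all four selectors. Fix $0<a<1$ and put $b=a/3$. Take
\[
P_1(\{0\})=a,\qquad P_2(\{0\})=1,\qquad w=(1-b,\,b).
\]
Let $L$ be $\eta$ times the 0/1 loss. Let $\wh f_1$ be wrong only at $0$, and let $\wh f_2=f$. Then \eqref{eq:lipschitz} holds, and \eqref{eq:small} holds with $\epsilon=\eta a$.

Since $(1-b)a>b$, the unique minimizer of $R$ is $g\equiv1$, with error $\epsilon_c=b$. By \eqref{eq:uniform}, it is also the unique minimizer of $\wh R$ with probability tending to one as $M,N,T\to\infty$. The resulting predictor has risk
\[
\eta P_t(\{0\})=\eta\big((1-b)a+b\big)=\epsilon+(1-a)\,\eta\epsilon_c.
\]
As $a$ can be arbitrarily small, no coefficient below $\eta$ is valid for $\epsilon_c$. For instance, $\eta=2$ and $a=1/4$ give risk $5/8$, whereas $\epsilon+\epsilon_c=7/12$.

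\subsection{The Norm Bound}\label{sec:norm}
Let $\X$ be the Cantor set, identified with the infinite binary sequences, and let
\[
k(x,x')=\sum_{n\ge1}2^{-n}\,\mathbf 1[x\text{ and }x'\text{ agree in their first }n\text{ digits}].
\]
The features of this kernel are multiples of the indicators of cylinders, so $\H$ contains every locally constant function. Split $\X$ into halves $\X_1,\X_2$ by the first digit. Let $P_i$ be uniform on $\X_i$, let $\wh f_i$ be correct exactly on $\X_i$, and let $w=(1/2,1/2)$. Take $L$ to be the 0/1 loss and $\G$ to be all locally constant selectors. Then $\eta=1$ and $\epsilon=\epsilon_c=0$, and all the losses lie in $\H$ and take values in $[0,1]$.

Given any mimic sample, surround its distinct points by disjoint cylinders of total $P_t$-mass at most $1/2$. On each cylinder, let $g$ be the most frequent label of its sample point. Elsewhere let $g=2$ on $\X_1$ and $g=1$ on $\X_2$. This $g\in\G$ minimizes $\wh R$, yet its predictor has risk at least $1/2$ for all $M$, $N$ and $T$. Hence a pointwise bound cannot replace the norm bound in part (b).

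\section{Conclusion}
The reusability guarantee for RKME specifications follows from a variance computation, a projection, and a short induction, with the best possible coefficient of the selector error. Herding need not converge to the specification. It only has to stay close to the distribution that the specification summarizes. The most restrictive hypothesis, inherited from the original theorem, is that the selector losses lie in a ball of $\H$. Finding natural substitutes for it, for selectors such as trees and neural networks, is left for future work.

\end{document}
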